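# Learning manifold diffusion semigroups when the sampling density has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Wu proved that powers of the density-corrected Gaussian graph transition matrix approximate the heat semigroup of a closed $d$-manifold in the $\infty$-norm, at rate $N^{-2/(d+6)}$, if the sampling density is bounded away from zero. We determine how far this assumption can be relaxed. For every smooth density whose zeros have finite order, the largest being $a$, the error at the best bandwidth is $N^{-1/(d+a)}$ up to logarithms, whatever the shape of the zero set. No lower bound on the density that decays faster than every power of the distance to its zeros guarantees consistency. For densities vanishing like $\exp(-\kappa\log^2\mathrm{dist})$ on a separating hypersurface, there is a sharp threshold at $\kappa_c=1/(4\log(1+\sqrt2))$. Below it the estimator is consistent for suitable bandwidths. Above it no heat crosses the hypersurface in the limit, however the bandwidth tends to zero.

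## 1 Introduction

**Overview.** Let $x_1,\dots,x_N$ be i.i.d. samples with density $p$ on a closed manifold $\mathcal M$, and let $W$ be their Gaussian affinity matrix at bandwidth $\sigma$. The density correction of Coifman and Lafon [10] divides each column of $W$ by its degree and then normalizes the rows. Call the resulting matrix $\tilde P$, and let $Q_t=e^{t\Delta}$. Cheng and Wu [9, Theorem 3.2] showed that for bounded $f$ and $t=n\sigma^2$ of order one, with high probability,
$$
\|\tilde P^nf-Q_tf\|_\infty=O\Big(\sigma^2\log n+\sqrt{\tfrac{\log N}{N\sigma^{d+2}}}\Big)\|f\|_\infty. \tag{1}
$$
They assume that $p\in C^3$ and $\min p>0$.

The target $Q_t$ does not depend on $p$, and a Gaussian kernel connects every pair of samples. One might therefore expect zeros of $p$ to affect only the variance. We show that they change the order of the bias, and that they can change the limit.

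**Main results.** All densities below are $C^\infty$.

1. *Zeros of finite order* (Theorem 2.5). Let $a$ be the largest order of a zero. The error is $\sigma$, up to logarithms, once $N\sigma^{d+a}\ge\log^2N$. It is of order one when $\sigma$ is smaller by a logarithmic factor. The optimal rate is thus $N^{-1/(d+a)}$. The upper bound covers all bounded $f$, and the lower bound holds for a smooth $f$.

2. *A sharp threshold* (Theorem 3.3). Suppose $p$ vanishes like $\exp(-\kappa\log^2\mathrm{dist}(\cdot,\Sigma))$ on a separating hypersurface $\Sigma$. Consistent bandwidths exist if $\kappa<\kappa_c$ and do not exist if $\kappa>\kappa_c$, where
$$\kappa_c=\frac1{4\log(1+\sqrt2)}\approx0.2836.$$

3. *Lower bounds on $p$ alone* (Theorem 3.4). Above any prescribed function of the distance to $\Sigma$ that vanishes to infinite order, there is a density for which no bandwidth is consistent.

The lower bounds concern the estimator $\tilde P^n$ and are not minimax bounds. Indeed, computing the degrees at a smaller bandwidth removes the threshold (Theorem 3.5). We do not optimize logarithms, and we leave the case $\kappa=\kappa_c$ open.

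**Notation.** We identify a function with its vector of values at the samples. Balls $B(x,r)$ and the distance $d_{\mathcal M}$ are geodesic, and integrals are against the volume $dV$. Put $L=\log(1/\sigma)$. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ or $X=\tilde O(Y)$ for $|X|\le CL^CY$. Constants may depend on $(\mathcal M,p,t)$, and $N$ is always large. A quantity is *negligible* if it is $O(\sigma^j)$ for every $j$.

### 1.1 Attempt by using the one-step pointwise estimate

This subsection is heuristic. The proof of (1) adds up the one-step errors $\|\tilde Pg-Q_{\sigma^2}g\|_\infty$. Within distance $\sigma$ of a zero, this error has order $\sigma$ even with infinitely many samples. The walk spends about $1/\sigma$ steps that close to a hypersurface. So even a localized sum of absolute errors gives only $O(1)$.

We instead write the error in divergence form. Its size is governed by one function $Z$, the corrected empirical measure smoothed by a Gaussian of half the variance. At zeros of finite order, $Z$ stays bounded below. We then prove a Lipschitz estimate for the graph resolvent and integrate the error against the manifold Green's function. At flat zeros, $Z^2$ acts as the conductivity of a layer of width about $\sigma$. The threshold occurs when $\min Z^2\approx\sigma$.

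### 1.2 Related works

**Graph Laplacian convergence.** The quantitative results in [5, 8, 9, 11, 15] assume a density bounded below, and the recent expansions in [2] assume a uniform one. The closest earlier work is that of Berry and Harlim [3]. They showed that pointwise error estimates for fixed bandwidths become unbounded as a positive density tends to zero, and proposed variable bandwidths as a remedy. We know of no earlier matching rates or consistency threshold for the corrected walk across zeros of $p$.

**Thin barriers.** A thin layer of low conductivity can become transparent, partly permeable or reflecting, depending on its resistance; see Lejay [13]. Here the normalization itself creates the layer.

**Techniques.** Kernel interpolation of graph functions appears in [4, 8], and consistency estimates in a weak norm appear in [11]. Borrowing large-scale regularity from the limiting operator is an idea of Avellaneda and Lin [1]; see [5] for Lipschitz estimates on data clouds. Our multi-step analysis combines the telescoping and heat smoothing of [9] with the Trotter–Kato resolvent argument, Nash's method [14] and Carne's bound [7].

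## 2 Heat semigroup approximation with vanishing density

### 2.1 Set-up and assumptions

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected $d$-manifold without boundary. The samples are i.i.d. with law $\mu=p\,dV$, where $p\in C^\infty(\mathcal M)$.

**Assumption 2.** The sequences $\sigma=\sigma_N$ and $n=n_N$ are deterministic, $\sigma\to0$, and $n\sigma^2\to t\in(0,\infty)$.

Both assumptions hold throughout. Let
$$K_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-\|x-y\|^2/4\epsilon},\qquad K=K_{\sigma^2},\qquad k=K_{\sigma^2/2}.$$
The same letters denote the integral operators on $\mathcal M$. Set
$$W_{ij}=K(x_i,x_j),\quad D_j=\sum_lW_{jl},\quad w_j=\frac1{D_j},\quad s_i=\sum_jW_{ij}w_j,\quad \tilde P_{ij}=\frac{W_{ij}w_j}{s_i}.$$
For a bounded measurable $f$, we study
$$\mathrm{Err}(f)=\|\tilde P^nf-Q_{n\sigma^2}f\|_\infty,$$
where the maximum is over the samples.

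The corrected empirical measure is $\nu=\sum_jw_j\delta_{x_j}$. Its population version is $q\,dV$, with $q=p/Kp$.

The matrix $\tilde P$ is reversible for $\pi_i=w_is_i$. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ of vectors refer to $\pi$. Since $W$ is positive semidefinite, the spectrum of $\tilde P$ lies in $[0,1]$. Define
$$A=\sigma^{-2}(I-\tilde P),\qquad G=(I+A)^{-1},\qquad R=(1-\Delta)^{-1},$$
$$\mathcal E(u,v)=\langle u,Av\rangle=\frac1{2\sigma^2}\sum_{i,j}w_iw_jW_{ij}(u_i-u_j)(v_i-v_j),$$
and $\mathcal E(u)=\mathcal E(u,u)$. The matrix $G$ is stochastic.

We use the standard heat kernel bounds
$$|\nabla_x^i\nabla_y^j\mathcal H_s(x,y)|\lesssim s^{-(d+i+j)/2}e^{-d_{\mathcal M}(x,y)^2/Cs},\qquad 0<s\le1, \tag{2}$$
and the boundedness of these derivatives for $s\ge1$. See [12]; mixed derivatives follow from the semigroup property. In particular, the kernel of $R$ is $O(d_{\mathcal M}(x,y)^{1-d})$. For $\|F\|_\infty\le1$ we have
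$$\|\nabla^jQ_sF\|_\infty\lesssim1+s^{-j/2},\quad \|Q_sRF-RF\|_\infty\lesssim\sqrt s,\quad \|kF-Q_{\sigma^2/2}F\|_\infty\lesssim\sigma^2. \tag{3}$$
The first two bounds follow from (2). The third is [9, Lemma 2.1(iii)] together with $k1=1+O(\sigma^2)$.

### 2.2 Manifold kernel interpolation estimates

Sections 2.2–2.4 are deterministic and allow arbitrary positive weights $w_j$. Define
$$Z(x)=\sum_jk(x,x_j)w_j,\qquad \nu_x(j)=\frac{k(x,x_j)w_j}{Z(x)}.$$
For a vector $u$, let $\hat u(x)$ be its mean under the probability $\nu_x$, and let $\sigma\Gamma_u(x)$ be its standard deviation. We assume that, for some function $\eta$ with $\sigma\lesssim\eta\le1$,
$$\nu(B(x,\sigma))\lesssim\sigma^d,\qquad Z(x)\ge\sigma,\qquad |Z(x)-1|\lessapprox\eta(x)\qquad\text{for all }x. \tag{W}$$
The first condition bounds $Z$, $s_i$ and the total masses of $\nu$ and $\pi$ by constants. We call a bounded function $F$ *resolved* if
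$$|Z\hat F-kF|\lessapprox\eta\,\|F\|_\infty\quad\text{on }\mathcal M.$$
For $\varphi\in C^2(\mathcal M)$, write $\varphi_j^*(x)=\sup_{B(x,\sigma L)}\sum_{i\le j}|\nabla^i\varphi|$.

**Lemma 2.1.** *Assume (W).*

*(i) We have $s_i\gtrsim\min Z$. The laws $\nu_x$ and $\tilde P_{i\cdot}$ have negligible mass outside $B(x,\sigma L)$ and $B(x_i,\sigma L)$, respectively. For $u\ge0$,*
$$\sum_i\pi_iu_i=(1+O(\sigma))\int Z^2\hat u.$$

*(ii) We have $|\nabla\hat u|\lessapprox\Gamma_u$ and $\int Z^2\Gamma_u^2\lesssim\mathcal E(u)$.*

*(iii) Up to a negligible multiple of $\|u\|_2\|\varphi\|_{C^2}$,*
$$\Big|\mathcal E(u,\varphi)-\int Z^2\nabla\hat u\cdot\nabla\varphi\Big|\lessapprox\sigma\int Z^2\Gamma_u\varphi_2^*,\qquad \Big|\langle u,\varphi\rangle-\int Z^2\hat u\varphi\Big|\lessapprox\sigma\int Z^2\widehat{|u|}\,\varphi_1^*.$$

*Proof.* Let $m_{ij}=(x_i+x_j)/2$. The parallelogram identity gives
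$$W'_{ij}:=\int k(x,x_i)k(x,x_j)\,dV(x)=W_{ij}\int K_{\sigma^2/4}(x,m_{ij})\,dV(x).$$
Let $z\in\mathcal M$ be a nearest point to $m_{ij}$. Since $\|x-z\|\le2\|x-m_{ij}\|$, we always have $W'_{ij}\lesssim W_{ij}$.

If $d_{\mathcal M}(x_i,x_j)\le\sigma L$, then $m_{ij}-z$ is a normal vector of length $O(\sigma^2L^2)$. Hence
$$\|x-m_{ij}\|^2=(1+\tilde O(\sigma^2))\|x-z\|^2+\tilde O(\sigma^4),$$
and $W'_{ij}=(1+O(\sigma))W_{ij}$ for these pairs. Expanding the definitions gives
$$\int Z^2\hat u=\sum_{i,j}w_iw_jW'_{ij}u_i,\qquad \int Z^2\,\mathrm{Cov}_{\nu_x}(u,v)=\frac12\sum_{i,j}w_iw_jW'_{ij}(u_i-u_j)(v_i-v_j). \tag{4}$$

For (i), note that $s_i\gtrsim\sum_jW'_{ij}w_j=kZ(x_i)\gtrsim\min Z$. Both kernels are negligible beyond distance $\sigma L$, and the normalizing factors are $\gtrsim\sigma$. This proves the tail statements. The first identity in (4) then gives the last claim.

For (ii), let $\xi_j$ be the projection of $x_j-x$ onto $T_x\mathcal M$. Differentiation gives
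$$\nabla\hat u(x)=\sigma^{-2}\,\mathrm{Cov}_{\nu_x}(\xi,u).$$
Cauchy–Schwarz proves the first bound, and (4) proves the second.

For (iii), replacing $W$ by $W'$ in $\mathcal E(u,\varphi)$ costs $O(\sigma)\int Z^2\Gamma_u\Gamma_\varphi$, and $\Gamma_\varphi\lessapprox\varphi_1^*$, apart from negligible tails. On $B(x,\sigma L)$,
$$\varphi(x_j)=\varphi(x)+\nabla\varphi(x)\cdot\xi_j+\tilde O(\sigma^2\varphi_2^*(x)).$$
Insert this in the covariance in (4) and use the formula for $\nabla\hat u$. The second estimate follows from (i) and $\varphi(x_j)=\varphi(x)+\tilde O(\sigma\varphi_1^*(x))$. ∎

### 2.3 Resolvent analysis

The next lemma allows $Z$ to differ from $1$ by order one on a thin set.

**Lemma 2.2.** *Assume (W), $Z\gtrsim1$, and*
$$\sup_x\int\eta(y)\,d_{\mathcal M}(x,y)^{1-d}\,dV(y)\lessapprox\sigma. \tag{5}$$
*Then $\|GF-RF\|_\infty\lessapprox\sigma\|F\|_\infty$ for every resolved $F$.*

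*Proof.* Let $\|F\|_\infty\le1$ and $u=GF$, so that $|u|\le1$ and $|Au|\le2$. Take
$$h=\sigma L^\alpha,\qquad h'=hL^{-\beta},\qquad 2\le\beta\le\alpha-2.$$
We will choose $\beta$ first and then $\alpha$. Until they are chosen, the powers of $L$ hidden in $\lessapprox$ do not depend on them. Put
$$U=Q_{h'^2}\hat u,\qquad \Phi^2=\sup_xh^{-d}\int_{B(x,h)}\Gamma_u^2.$$

*Step 1. Bounding $\Phi$ by $\nabla U$.* By (2) and Jensen's inequality, up to a negligible term,
$$|\hat u(y)-U(y)|^2\lesssim h'^{-d}\int_{B(y,h'L)}|\hat u(y)-\hat u(z)|^2\,dV(z).$$
Apply the Poincaré inequality on a cover by balls of radius $2h'L$ with bounded overlap. With Lemma 2.1(ii), this gives $\int_{B(x,5h)}(\hat u-U)^2\lessapprox h'^2h^d\Phi^2$. Here and in the rest of this step we omit negligible terms.

Fix $x$ and let $v=u-U(x)$. Since $\widehat{v^2}=\sigma^2\Gamma_u^2+(\hat u-U(x))^2$, Lemma 2.1(i) yields
$$S:=\sum_{x_i\in B(x,4h)}\pi_iv_i^2\lessapprox h^d\big(h'^2\Phi^2+h^2\|\nabla U\|_\infty^2\big). \tag{6}$$
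Let $\chi$ be a $1/h$-Lipschitz cutoff, equal to $1$ on $B(x,2h)$ and to $0$ outside $B(x,3h)$. Then
$$\mathcal E(\chi v)=\langle Au,\chi^2v\rangle+\frac1{2\sigma^2}\sum_{i,j}w_iw_jW_{ij}v_iv_j(\chi_i-\chi_j)^2\lessapprox h^{d+2}+h^{-2}S.$$
Also $\int_{B(x,h)}\Gamma_u^2\lesssim\mathcal E(\chi v)$, by Lemma 2.1 and $Z\gtrsim1$. Taking the supremum over $x$ gives $\Phi\lessapprox h+L^{-\beta}\Phi+\|\nabla U\|_\infty$. Fix $\beta$ large enough to absorb the middle term. Then
$$\Phi\lessapprox1+\|\nabla U\|_\infty. \tag{7}$$

*Step 2. Bounding $\nabla U$ by a small multiple of $\Phi$.* Apply Lemma 2.1(iii) to the identity $\langle u,\varphi\rangle+\mathcal E(u,\varphi)=\langle F,\varphi\rangle$. We have $Z^2=1+\tilde O(\eta)$ and $Z^2\hat F=kF+\tilde O(\eta)$. Thus, up to a negligible multiple of $\|\varphi\|_{C^2}$,
$$\Big|\int(\hat u\varphi+\nabla\hat u\cdot\nabla\varphi)-\int\varphi\,kF\Big|\lessapprox\int\eta(1+\Gamma_u)\varphi_1^*+\sigma\int\Gamma_u\varphi_2^*. \tag{8}$$
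Let $\varphi_x(y)$ be the kernel of $Q_{h'^2}R$, and put $\zeta(y)=d_{\mathcal M}(x,y)+h'$. Integrating (2) in time gives
$$|\nabla_x^i\nabla_y^j\varphi_x(y)|\lessapprox1+\zeta(y)^{2-d-i-j}.$$
For $\varphi=\varphi_x$, the first integral in (8) equals $U(x)$. Taking instead a unit directional derivative of $\varphi_x$ in $x$, we obtain
$$|\nabla U(x)|\lessapprox1+\int(\eta+\sigma/h')\,\Gamma_u\,\zeta^{-d}.$$

Cover $\mathcal M$ by balls $B(y,h)$ with bounded overlap. On each of them, $\zeta^{-d}\lesssim L^{\beta d}(d_{\mathcal M}(x,y)+h)^{-d}$. By (5), $\int_{B(y,h)}\eta^2\le\int_{B(y,h)}\eta\lessapprox\sigma h^{d-1}$. Applying Cauchy–Schwarz on each ball and summing gives
$$\|\nabla U\|_\infty\lessapprox1+L^{\beta d}\big(L^{-\alpha/2}+L^{\beta-\alpha}\big)\Phi.$$
For $\alpha$ large enough, this and (7) imply $\Phi+\|\nabla U\|_\infty\lessapprox1$. Fix such an $\alpha$. From now on $h\lessapprox\sigma$.

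*Step 3. The error.* We have $\tilde P_{ij}=\pi_jW_{ij}/(s_is_j)\lesssim\sigma^{-d}\pi_j$ and $|u-\tilde Pu|\le2\sigma^2$. By (6), every $x_i\in B(x,h)$ therefore satisfies
$$|u_i-U(x)|\lesssim\sigma^2+(\sigma^{-d}S)^{1/2}\lessapprox\sigma.$$
In particular $\Gamma_u\lessapprox1$ everywhere. Now (8) with $\varphi=\varphi_x$, together with (5), gives
$$|U(x)-Q_{h'^2}RkF(x)|\lessapprox\int\eta\,\zeta^{1-d}+\sigma\int\zeta^{-d}\lessapprox\sigma.$$
Finally, $Q_{h'^2}RkF=RF+O(h')$ by (3). ∎

When $Z$ is not bounded below, we use a weaker norm.

**Lemma 2.3.** *Under (W), every resolved $F$ satisfies*
$$\|GF-RF\|_2\lessapprox\|\eta/Z\|_{L^2(\mathcal M)}\|F\|_\infty.$$

*Proof.* Let $\|F\|_\infty\le1$ and $g=Q_{\sigma^2/2}RF$. By (3), $\|g\|_{C^2}\lesssim L$ and $\|g-RF\|_\infty\lesssim\sigma$. Put $v=GF-g$ and $E^2=\|v\|_2^2+\mathcal E(v)$. Then
$$E^2=\langle F,v\rangle-\langle g,v\rangle-\mathcal E(g,v).$$
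Since $|\mathrm{Cov}_{\nu_x}(F,v)|\le\sigma\Gamma_v$, Lemma 2.1 turns the right side into
$$\int Z^2\big(\hat F\hat v-g\hat v-\nabla g\cdot\nabla\hat v\big)+\tilde O(\sigma E).$$
Now $Z^2\hat F=(1-\Delta)g+\tilde O(\eta)$ and $Z^2=1+\tilde O(\eta)$. The main terms cancel after integration by parts, so
$$E^2\lessapprox\int\eta\,(|\hat v|+|\nabla\hat v|)+\sigma E\lessapprox\|\eta/Z\|_{L^2}\,E.\qquad∎$$

### 2.4 Multi-step analysis

We need the following weighted Nash inequality, for smooth $V$ and $\sigma^{1/4}\le r\le1$:
$$\int Z^2V^2\lesssim r^2\int Z^2|\nabla V|^2+r^{-d}\Big(\int Z^2|V|\Big)^2. \tag{9}$$
If $Z\gtrsim1$, it follows from the ordinary Nash inequality on $\mathcal M$.

**Lemma 2.4.** *Let $\|f\|_\infty\le1$. There is a family $\mathcal F$ of $O(n)$ bounded functions, independent of the samples, with the following property. Assume (W) and (9), and let $\delta\ge\sigma$.*

*(i) If $\|GF-RF\|_\infty\le\delta\|F\|_\infty$ for all $F\in\mathcal F$, then $\mathrm{Err}(f)\lessapprox\delta$.*

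*(ii) If $\|GF-RF\|_2\le\delta\|F\|_\infty$ for all $F\in\mathcal F$, then $\mathrm{Err}(f)\lessapprox\tau^{-d/4}\delta+\sqrt\tau$ for every $\tau\in[\sigma^{1/4},t/4]$.*

*Proof. Step 1. Smoothing on the graph.* Fix $i$. Let $v_m$ be the density of $\tilde P^m_{i\cdot}$ with respect to $\pi$, and let $J_m=\|v_m\|_2^2$. Then $\|v_m\|_1=1$ and $J_1\lesssim\sigma^{-d-2}$. Lemma 2.1 and (9) give
$$J_m\le\Theta\big(r^2\mathcal E(v_m)+r^{-d}\big),\qquad 1\le\Theta\lessapprox1.$$
Since $\tilde P$ is positive semidefinite, $J_m-J_{m+1}\ge\sigma^2\mathcal E(v_m)$. Therefore
$$J_{m+1}-\Theta r^{-d}\le\Big(1-\frac{\sigma^2}{\Theta r^2}\Big)(J_m-\Theta r^{-d}).$$
Iterate up to a given $m$, with $r^2=m\sigma^2/(\Theta L^2)$. This yields
$$\|\tilde P^m\|_{2\to\infty}\lessapprox(m\sigma^2)^{-d/4},\qquad \sigma^{1/4}\le m\sigma^2\le2t. \tag{10}$$
The spectral theorem gives $\|A\tilde P^m\|_{2\to2}\le1/(m\sigma^2)$. Splitting the power into two halves, we get
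$$\|(I+A)\tilde P^m\|_{2\to\infty}\lessapprox1,\qquad n/3\le m\le n. \tag{11}$$

*Step 2. Telescoping.* Let $\|\cdot\|_*$ be the norm in the hypothesis. Put $g_m=Q_{m\sigma^2}f$, $e_m=\tilde P^mf-g_m$ and $l=\lfloor n/3\rfloor$. The family $\mathcal F$ consists of $g_m$ and $g_{m+1}-g_m$ for $m\le n$, and of the same functions formed from $f'=(1-\Delta)g_l$. Note that $\|f'\|_\infty\lesssim1$.

Since $AG=I-G$,
$$\tilde PGg_m-Gg_{m+1}=-G(g_{m+1}-g_m)-\sigma^2(g_m-Gg_m).$$
By (3), $\|(Q_s-1)g_m\|_\infty\lesssim1/(m+1)$ for $s\le\sigma^2$. Replacing $G$ by $R$ on the right thus costs $O(\delta/(m+1)+\delta\sigma^2)$. After the replacement, the right side equals
$$-\int_0^{\sigma^2}(R-1)(Q_s-1)g_m\,ds=O\Big(\frac{\sigma^2}{m+1}\Big).$$
The matrix $\tilde P$ contracts $\|\cdot\|_*$, so summation gives $\|Ge_m\|_*\lessapprox\delta$ for $m\le n$.

The same argument applies to $f'$. As $RQ_{m\sigma^2}f'=g_{l+m}$, it gives $\|\tilde P^mg_l-g_{l+m}\|_*\lessapprox\delta$. Now write
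$$e_{l+m}=(I+A)\tilde P^m\,Ge_l+(\tilde P^mg_l-g_{l+m}).$$
By (11), $\|e_j\|_*\lessapprox\delta$ for $2n/3\le j\le n$. This proves (i).

*Step 3. From the $2$-norm to the $\infty$-norm.* Carne's bound [7] states that a reversible stochastic matrix $P$ satisfies
$$|\langle u,P^mv\rangle|\le2e^{-j^2/2m}\|u\|_2\|v\|_2$$
if the supports of $u$ and $v$ are at least $j$ steps apart. Indeed, $P^m=\mathbb E\,T_{|S_m|}(P)$, where $S_m$ is a simple random walk and the Chebyshev polynomials $T_i(P)$ have norm at most one.

Apply this to $\tilde P$ with all jumps longer than $\sigma L$ replaced by staying in place, which is a negligible change. Take for $u$ the restriction of $v_1$ to $B(x_i,\sigma L)$. It follows that $\tilde P^m_{i\cdot}$ has negligible mass outside $B(x_i,\sqrt m\,\sigma L^2)$.

With $m=\lceil\tau/\sigma^2\rceil$, we obtain $\|\tilde P^mg_{n-m}-g_n\|_\infty\lessapprox\sqrt\tau$. Also $\|\tilde P^me_{n-m}\|_\infty\lessapprox\tau^{-d/4}\delta$ by (10) and Step 2. Adding the two bounds proves (ii). ∎

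### 2.5 The optimal rate for zeros of finite order

The order of a zero $x$ is the least $j$ with $\nabla^jp(x)\ne0$.

**Assumption 3.** The density has at least one zero, and the largest order of a zero is $a<\infty$.

Since $p\ge0$, the number $a$ is even and at least $2$. On an analytic manifold, every analytic density with a zero satisfies this assumption.

**Theorem 2.5.** *Suppose Assumption 3 holds.*

*(i) If $N\sigma^{d+a}\ge\log^2N$, then for every bounded $f$, with probability at least $1-N^{-7}$,*
$$\mathrm{Err}(f)\le C\sigma\log^C(1/\sigma)\,\|f\|_\infty.$$

*(ii) There is $f\in C^\infty(\mathcal M)$ such that, for every bandwidth sequence,*
$$\liminf_{N\to\infty}\sigma^{-1}\,\mathbb E\,\mathrm{Err}(f)>0.$$
*If $\sigma\le N^{-1/(d+a)}/(5\sqrt{\log N})$, then $\liminf_{N\to\infty}\mathbb E\,\mathrm{Err}(f)>0$.*

The bound in (i) also holds in expectation, because $\mathrm{Err}(f)\le2\|f\|_\infty$. So the best rate is $N^{-1/(d+a)}$ up to logarithms, and it is attained at $\sigma=(\log^2N/N)^{1/(d+a)}$. The bound (1) fails for every density satisfying Assumption 3. No bandwidth attains the rate $N^{-2/(d+6)}$ if $d\ge3$ or $a\ge4$.

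*Proof of (i).* Let $\ell(x)$ be the local scale of Lemma A.2, and set $\eta=\min(1,\sigma/\ell)$. Summing Lemma A.2(iii) over dyadic values of $\ell$ gives $\int_{B(x,r)}\eta\lessapprox\sigma r^{d-1}$. Summing over dyadic $r\ge\sigma$, and using $\eta\le1$ on $B(x,\sigma)$, proves (5).

Apply Lemma A.1 with $\sigma'=\sigma$. The function $\varepsilon$ defined there tends to zero uniformly, because $\mu(B(x,\sigma))\gtrsim\sigma^{d+a}$. By doubling, $Kp\lesssim\sigma^{-d}\mu(B(x,\sigma))$ on $B(x,\sigma)$. Hence $kq\gtrsim1$, and Lemma A.1 gives $Z\gtrsim1$.

If $\ell(x)\ge4\sigma L$, Lemma A.2(ii) shows that on $B(x,2\sigma L)$,
$$|q-1|\lessapprox\sigma/\ell(x),\qquad \varepsilon\lesssim(\sigma/\ell(x))^{a/2}\le\sigma/\ell(x).$$
Thus $|Z\hat F-kF|(x)\lessapprox\eta(x)\|F\|_\infty$. If $\ell(x)<4\sigma L$, the same bound holds because the left side is $O(\|F\|_\infty)$.

Each fixed $F$ is therefore resolved with probability at least $1-N^{-10}$, and $F=1$ gives (W). Take a union bound over $\mathcal F$, which has $O(N^2)$ elements. Lemmas 2.2 and 2.4(i) finish the proof. ∎

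*Proof of (ii).* Let $x_0$ be a zero of order $a$. Let $T\ge0$ be the leading homogeneous Taylor polynomial of $p$ in normal coordinates at $x_0$. The directions $v$ with $\partial_vT\equiv0$ form a proper subspace. Let $e\ne0$ be orthogonal to it.

The function $y\mapsto e\cdot\nabla_x\mathcal H_t(x_0,y)$ is not identically zero, since the gradients of the eigenfunctions span $T_{x_0}\mathcal M$. The set $\{p>0\}$ is open and dense. We can therefore choose a smooth bump $f\ge0$, supported in $\{p>0\}$, such that
$$v:=\nabla Q_tf(x_0)\quad\text{satisfies}\quad\partial_vT\not\equiv0.$$
Put $g=Q_{n\sigma^2}f$ and $r_N=N^{-1/(d+a)}$. By passing to subsequences, it suffices to consider three cases.

*Case 1: $\sigma\le r_N/(5\sqrt{\log N})$.* With probability bounded below, $B(x_0,2r_N)$ contains exactly one sample $x_i$, and it lies in $B(x_0,r_N)$. Since $w_j/w_i\le N$,
$$n(1-\tilde P_{ii})\le nN^2e^{-r_N^2/5\sigma^2}\to0.$$
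Thus $(\tilde P^nf)_i\to0$, while $g(x_i)\to Q_tf(x_0)>0$.

In the other two cases $\sigma>r_N/(5\sqrt{\log N})$, so $N\sigma^d/\log N\to\infty$. We claim that $\|\tilde Pf-f\|_\infty=o(\sigma)$ with probability tending to one.

On a fixed neighborhood of $\operatorname{supp}f$ where $p\gtrsim1$, Bernstein's inequality gives, uniformly, $Np(x_j)w_j\to1$, $s_i\to1$, and
$$\frac1N\sum_jW_{ij}(f_j-f_i)=o(\sigma),\qquad \frac1N\sum_jW_{ij}|f_j-f_i|=O(\sigma).$$
This proves the claim near the support. Away from the support it suffices to know that $s_i\ge\sigma^C$. That follows from the proof of (i) if $N\sigma^{d+a}\ge\log^2N$, and from $s_i\ge1/N$ otherwise.

Since $\tilde P^n$ is a contraction commuting with $\tilde P-I$, the claim gives
$$2\,\mathrm{Err}(f)\ge\|(\tilde P-I)g\|_\infty-o(\sigma).$$
As $s_i\lesssim1$, it remains to find, with probability bounded below, a sample for which
$$\theta_i:=\sum_jW_{ij}w_j(g_j-g_i)\quad\text{satisfies}\quad|\theta_i|\gtrsim\sigma.$$

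*Case 2: $N\sigma^{d+a}$ is bounded.* The quantity $N\mu(B(z,\sigma))$ is bounded at $z=x_0$ and diverges at each fixed point of $\{p>0\}$. By continuity, it equals a fixed positive constant at some points $z=z_N\to x_0$. Let $z'$ lie at distance $\sigma$ from $z$ in the direction of $\nabla g(z)$.

Fix a large $\Lambda$. By doubling, the following event has probability bounded below: $B(z,\Lambda\sigma)$ contains exactly two samples, $x_i\in B(z,\sigma/4)$ and $x_j\in B(z',\sigma/4)$. Conditionally on it, doubling also gives $\mathbb E D_j\le C\sigma^{-d}$, with $C$ independent of $\Lambda$.

With conditional probability at least $1/2$, the term $j$ thus contributes at least $c\sigma$ to $\theta_i$, with $c>0$ independent of $\Lambda$. By Lemma A.1(i), the other samples contribute $O(\sigma e^{-\Lambda^2/C})$. Taking $\Lambda$ large settles this case.

*Case 3: $N\sigma^{d+a}\to\infty$.* Use the coordinates $y=\exp_{x_0}^{-1}(x)/\sigma$, and let $\gamma(y)=(4\pi)^{-d/2}e^{-|y|^2/4}$. In probability, $(N\sigma^{d+a})^{-1}\sum_j\delta_{y_j}\to T\,dy$ vaguely, and
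$$\frac1{N\sigma^a}\sum_lK(\exp_{x_0}(\sigma y),x_l)\to\gamma*T(y)$$
locally uniformly. Indeed, the means converge because $p\lesssim d_{\mathcal M}(\cdot,x_0)^a$, the variances are $O(1/(N\sigma^{d+a}))$, and the local Lipschitz constants have bounded means.

Consequently $\sigma^{-d}\sum_jw_j\delta_{y_j}\to q_0\,dy$, where $q_0=T/(\gamma*T)$. Lemma A.1(i) controls the tails. Uniformly over samples with bounded $y_i$, we get
$$\theta_i/\sigma=2\,\partial_v(\gamma*q_0)(y_i)+o_{\mathbb P}(1).$$
If $\partial_v(\gamma*q_0)\equiv0$, the Fourier transform gives $\partial_vq_0\equiv0$. The leading Taylor term of $q_0$ at $0$ is a positive multiple of $T$, so this would force $\partial_vT\equiv0$. Hence $|\partial_v(\gamma*q_0)|$ is bounded below on some ball. That ball contains a sample with probability tending to one. ∎

## 3 Theoretical extensions

### 3.1 Zeros of infinite order

We now replace Assumption 3 by the following.

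**Assumption 4.** The zero set of $p$ is a smooth closed hypersurface $\Sigma$. Its complement is the union of disjoint nonempty open sets $\mathcal M_+$ and $\mathcal M_-$, each with boundary $\Sigma$.

In this section $\ell(x)=d_{\mathcal M}(x,\Sigma)$. We say that $p$ has *profile $\kappa>0$* if, near $\Sigma$,
$$p=p_0\,\phi(\ell),\qquad \phi(r)=e^{-\kappa\log^2r},$$
with $p_0$ smooth and positive. Such a density is $C^\infty$.

We say that $\Sigma$ *blocks the estimator* if, for every bandwidth sequence and every bounded $f\ge0$ with compact support in $\mathcal M_+$,
$$\mathrm{Err}(f)\ge\min_{\mathcal M}Q_tf-o_{\mathbb P}(1).$$
The minimum is positive whenever $\int f>0$. The first lemma reduces blocking to a population estimate, with no relation required between $N$ and $\sigma$.

**Lemma 3.1.** *Suppose that the Borel sets $E=E_\sigma\subset\mathcal M_+$ eventually contain each compact subset of $\mathcal M_+$, and that*
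$$\iint_{E\times E^c}K(x,y)\,[q(x)q(y)+p(x)p(y)]=o(\sigma^2). \tag{12}$$
*Then $\Sigma$ blocks the estimator.*

*Proof.* Let $\mathcal J=\sum_{x_i\in E,\,x_j\notin E}w_iw_jW_{ij}$. A walk from $E^c$ must cross into $E$ to reach the support of $f$. By stationarity,
$$\sum_{x_i\notin E}\pi_i(\tilde P^nf)_i\le n\mathcal J\|f\|_\infty. \tag{13}$$
If $S$ is a sum of independent variables in $[0,1]$, then
$$\mathbb E(1+S)^{-2}\le\int_0^\infty se^{-s}\exp\big(-(1-e^{-s})\mathbb ES\big)\,ds\lesssim(\mathbb ES)^{-2}.$$
It follows that $\mathbb E[w_i^2\mid x_i,x_j]\lesssim\min\{\sigma^{2d},(NKp(x_i))^{-2}\}$. Put $\vartheta=\min(1,N\sigma^d)$. Cauchy–Schwarz and (12) give $\mathbb E\mathcal J=o(\sigma^2\vartheta)$. Here we use the $q$ term of (12) if $N\sigma^d\ge1$, and the $p$ term otherwise.

Let $N_-$ be the number of samples in $\mathcal M_-$. Since $\mathbb E\sum_iD_i\lesssim N^2/\vartheta$,
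$$\nu(E^c)\ge\frac{N_-^2}{\sum_iD_i}\ge\frac{\vartheta}{O_{\mathbb P}(1)}.$$
Partition $E^c$ into $O(\sigma^{-d})$ cells of diameter at most $\sigma$. At most $C\vartheta\sigma^{-d}$ of them are occupied, so
$$\pi(E^c)\gtrsim\sigma^{-d}\sum_{\text{cells}}\nu(\text{cell})^2\gtrsim\nu(E^c)^2/\vartheta.$$
By (13), the $\pi$-average of $\tilde P^nf$ over $E^c$ tends to zero in probability. This proves the claim. ∎

**Lemma 3.2.** *Let $p$ have profile $\kappa$. As $\sigma\to0$:*

*(i) $|q-1|\lesssim L^3\sigma/\ell$ wherever $\ell\ge\sigma L^4$;*

*(ii) $\min_{\mathcal M}kq\ge\sigma^{\kappa/(2\kappa_c)+o(1)}$;*

*(iii) $\iint_{\mathcal M_+\times\mathcal M_-}K(x,y)q(x)q(y)\le\sigma^{1+\kappa/\kappa_c-o(1)}$.*

*Proof.* If $\ell(x)\ge\sigma$, then $p(x)\ge e^{-CL^2}$. Points outside $B(x,\sigma L^2)$ therefore contribute negligibly to $Kp(x)/p(x)$. If $\ell(x)\ge\sigma L^4$, then $|\nabla\log p|\lesssim L/\ell(x)$ on that ball. This proves (i).

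*Step 1. A variational problem.* Define $b$ and $\lambda$ by $\lambda=\sigma\sqrt b$ and $b=2\kappa\log(1/\lambda)$. Then $b=(2\kappa+o(1))L$, and
$$\phi(\lambda u)=\phi(\lambda)\,u^be^{-\kappa\log^2u}.$$
For $u>0$ let
$$\Psi(u)=\min_{v\ge u}\Big\{\log\frac uv+\frac{(v-u)^2}4\Big\}\le0.$$
The minimizer satisfies $v(v-u)=2$ and increases with $u$. Hence $\Psi'(u)=2/(uv^2)$ decreases, and $\Psi$ is concave.

The function $\Psi(u)-u^2/2$ is maximal when $uv=\sqrt2$. This gives $u_*^2=2-\sqrt2$ and $v_*^2=2+\sqrt2$. At this point $(v_*-u_*)^2/4=u_*^2/2$ and $u_*/v_*=\sqrt2-1$. Thus
$$\max_{u>0}\Big\{\Psi(u)-\frac{u^2}2\Big\}=-\log(1+\sqrt2),\qquad (1+\sqrt2)^{-b}=\sigma^{\kappa/(2\kappa_c)+o(1)}. \tag{14}$$

*Step 2. Proof of (ii).* Let $\lambda u_*\le\ell(y)\le\sigma L^4$ and $d_{\mathcal M}(y,z)=\lambda\xi\le\sigma L^2$. Since $\log\phi$ is concave in $\log r$,
$$\frac{p(z)}{p(y)}\lesssim(1+\xi/u_*)^{b+C}.$$
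Also $K(y,z)\lesssim\sigma^{-d}e^{-b\xi^2/4}$. Integrating in $z$ gives $1/q(y)\lessapprox e^{-b\Psi(u_*)}$. By (i), this bound holds throughout $\{\ell\ge\lambda u_*\}$.

Every $x$ is within $\lambda u_*+O(\sigma)$ of a ball of radius $\sigma$ contained in that set. Hence $kq(x)\ge\sigma^{o(1)}e^{b(\Psi(u_*)-u_*^2/2)}$, and (14) proves (ii).

*Step 3. Proof of (iii).* Since $\int q\lesssim1$, pairs at distance more than $\Lambda\lambda$ contribute $O(\sigma^{1+\kappa/\kappa_c})$ if the constant $\Lambda$ is large. The remaining pairs have measure $\tilde O(\sigma^{d+1})$. For them, write $\ell(x)=\lambda u$ and $\ell(y)=\lambda u'$, where $u,u'\le\Lambda$.

Let $v\in[\sqrt2,\Lambda+2]$ be the minimizer in $\Psi(u)$. Restrict the integral $Kp(x)$ to a ball of radius $\sigma$, centered on the normal geodesic through $x$ at distance $\lambda v+\sigma$ from $\Sigma$. This gives
$$Kp(x)\ge\sigma^{o(1)}\phi(\lambda)v^be^{-b(v-u)^2/4}.$$
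As $p(x)\lesssim\phi(\lambda)u^b$, we get $q(x)\le\sigma^{-o(1)}e^{b\Psi(u)}$, uniformly in $u$. The same holds for $y$.

The two points lie on opposite sides of $\Sigma$, so $K(x,y)\lesssim\sigma^{-d}e^{-b(u+u')^2/4}$. By concavity and (14),
$$\Psi(u)+\Psi(u')-\frac{(u+u')^2}4\le-2\log(1+\sqrt2).$$
Multiplying these bounds proves (iii). ∎

**Theorem 3.3.** *Under Assumption 4, let $p$ have profile $\kappa$.*

*(i) Suppose $\kappa<\kappa_c$ and $\limsup\kappa L^2/\log N<1$. There is $c>0$ such that, for every bounded $f$, with probability at least $1-N^{-7}$,*
$$\mathrm{Err}(f)\le\sigma^c\|f\|_\infty.$$

*(ii) If $\kappa>\kappa_c$, then $\Sigma$ blocks the estimator.*

In (i), a suitable bandwidth gives the rate $\exp(-c'\sqrt{\log N})$. The threshold does not depend on $d$, $\mathcal M$, $\Sigma$ or $t$.

*Proof.* For (ii), take $E=\mathcal M_+$ in Lemma 3.1. Lemma 3.2(iii) bounds the $q$ term of (12). The $p$ term is negligible, because $p$ is negligible within distance $\sigma L$ of $\Sigma$.

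For (i), we have $\mu(B(x,\sigma))\ge e^{-\kappa L^2-CL}$, so the function $\varepsilon$ in Lemma A.1 is negligible. Put $\eta=\min(1,\sigma/\ell)$. By Lemmas A.1 and 3.2, with the stated probability, (W) holds, all members of $\mathcal F$ are resolved, and
$$Z^2\ge\sigma^{\kappa/\kappa_c+o(1)}\ \text{ on }\mathcal M,\qquad Z\ge\tfrac12\ \text{ on }\{\ell\ge\sigma L^C\}.$$
Therefore $\|\eta/Z\|_{L^2}^2\le\sigma^{1-\kappa/\kappa_c-o(1)}$. By Lemma 2.3, the resolvent hypothesis of Lemma 2.4(ii) holds with $\delta$ a positive power of $\sigma$.

It remains to check (9). Let $\Omega=\{\ell>\sqrt\sigma\}$. On each normal segment $|s|\le2\sqrt\sigma$ across $\Sigma$, the bounds on $Z$ give $\int Z^{-2}ds\le1$. Along the segment we thus have
$$V(s)^2\le2V(s')^2+2\int Z^2|\partial_sV|^2\,ds.$$
Average over $s'\in[\sqrt\sigma,2\sqrt\sigma]$, and integrate over $|s|\le\sqrt\sigma$ and over $\Sigma$. This gives
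$$\int_{\mathcal M}V^2\lesssim\int_\Omega V^2+\sqrt\sigma\int Z^2|\nabla V|^2.$$
In their intrinsic metrics, the domains $\Omega$ are uniformly bi-Lipschitz to a fixed smooth domain. They therefore satisfy a uniform Nash inequality. Since $Z\ge1/2$ on $\Omega$, (9) follows. Apply Lemma 2.4(ii) with $\tau$ a small positive power of $\sigma$. ∎

Part (i) uses the regular shape of the profile. A lower bound on $p$ alone would not suffice.

**Theorem 3.4.** *Let $\Sigma$ be a hypersurface as in Assumption 4. Let $\omega(r)>0$ satisfy $\omega(r)=O(r^j)$ as $r\to0$, for every $j$. There is a smooth density with zero set $\Sigma$, satisfying $p\ge\omega(\ell)$ near $\Sigma$, for which $\Sigma$ blocks the estimator.*

*Proof.* We may assume that $\omega$ is nondecreasing. Let $r_i=4^{-i}$ and $\omega_i=\omega(4r_i)$. Choose smooth functions $\chi_0,\chi_1\ge0$, with $\chi_0$ supported in $[1/2,5]$ and equal to $1$ on $[1,4]$, and with $\chi_1\not\equiv0$ supported in $[1,2]$. On a thin neighborhood of $\Sigma$, put
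$$p=\sum_{i\ge i_0}\Big[\omega_i\,\chi_0(\ell/r_i)+\sqrt{\omega_{i-1}}\,\chi_1(\ell/r_i)\Big].$$
The coefficients decay faster than every power of $r_i$, so $p$ is smooth and vanishes to infinite order on $\Sigma$. Also $p\ge\omega(\ell)$. Extend $p$ to a smooth density that is positive elsewhere.

Fix a large $\Lambda$, and choose $i$ with $\Lambda\sigma\sqrt L\le r_i\le4\Lambda\sigma\sqrt L$. In the gap $\{2r_i<\ell<4r_i\}$,
$$p\lesssim\omega_{i-1},\qquad Kp\ge\sigma^{C\Lambda^2}\sqrt{\omega_{i-1}}.$$
So $q$ is negligible in the gap.

Take $E=\mathcal M_+\cap\{\ell>3r_i\}$. A pair in $E\times E^c$ either has a point in the gap or is at distance at least $2r_i$. For large $\Lambda$, the $q$ term of (12) is therefore $O(\sigma^3)$. The $p$ term is negligible as before, and Lemma 3.1 applies. ∎

### 3.2 Density correction at a smaller bandwidth

The threshold in Theorem 3.3 comes from using one bandwidth for both the affinities and the degrees.

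**Theorem 3.5.** *Under Assumption 4, let $p$ have any profile $\kappa>0$, and suppose $\limsup4\kappa L^2/\log N<1$. Keep $W$, but define $\tilde P$ with the weights $w_j=1/\sum_lK_{\sigma^4}(x_j,x_l)$. Then for every bounded $f$, with probability at least $1-N^{-7}$, we have $\mathrm{Err}(f)\lessapprox\sigma\|f\|_\infty$.*

*Proof.* Let $\sigma'=\sigma^2$ and $q'=p/K_{\sigma'^2}p$. Apply Lemma 3.2(i) at bandwidth $\sigma'$ outside a layer of width $\tilde O(\sigma')$ around $\Sigma$, and Lemma A.1(i) inside it. This gives
$$\int_{B(x,\sigma L)}|q'-1|\lessapprox\sigma'\sigma^{d-1}.$$
Hence $k|q'-1|\lessapprox\sigma$ everywhere. The function $\varepsilon$ of Lemma A.1 is again negligible. So (W) holds and all members of $\mathcal F$ are resolved, with $\eta\equiv\sigma$. Apply Lemmas 2.2 and 2.4(i). ∎

### 3.3 Out-of-sample extension

The out-of-sample estimator of [9] at $z\in\mathcal M$ averages $\tilde P^{n-1}f$ with weights proportional to $K(z,x_j)w_j$. These weights sum to at least $cZ(z)$. Under (W), the average is therefore supported in $B(z,\sigma L)$ up to negligible mass.

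All our upper bounds thus hold uniformly on $\mathcal M$, with an extra error $O(\sigma L\|f\|_\infty)$. The lower bounds also carry over, because the extension equals $\tilde P^nf$ at the samples.

## A Supporting lemmas

### A.1 Concentration of the corrected measure

**Lemma A.1.** *Let $\sigma'\in\{\sigma,\sigma^2\}$ and $K'=K_{\sigma'^2}$. Put*
$$w_j=\frac1{\sum_lK'(x_j,x_l)},\qquad q=\frac p{K'p},\qquad \varepsilon(y)^2=\frac{\log N}{N\mu(B(y,\sigma'))}.$$

*(i) For every sample and every $x$, we have $\nu(B(x,\sigma'))+\int_{B(x,\sigma')}q\lesssim\sigma'^d$.*

*(ii) Suppose $\sup\varepsilon\to0$. For each fixed $F$ with $\|F\|_\infty\le1$, with probability at least $1-N^{-10}$,*
$$|Z\hat F-k(qF)|(x)\lesssim\sigma^2+\sup_{B(x,2\sigma L)}\varepsilon\qquad\text{for all }x.$$

*Proof.* If $B(x,\sigma')$ contains $m$ samples, each has weight $O(\sigma'^d/m)$. Similarly, $K'p\gtrsim\sigma'^{-d}\mu(B(x,\sigma'))$ on that ball. This proves (i), and hence $Z,kq\lesssim1$.

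For (ii), Bernstein's inequality conditional on $x_j$ gives
$$w_j=\frac{1+O(\varepsilon(x_j))}{NK'p(x_j)}\qquad\text{for all }j.$$
Fix $x$ and let $\varepsilon_*=\sup_{B(x,\sigma L)}\varepsilon$. Points outside this ball contribute negligibly to both terms. Inside it, replacing $w_j$ by $1/(NK'p(x_j))$ costs $O(\varepsilon_*)$. What remains is the average of the i.i.d. variables
$$Y_j=\mathbf 1_{B(x,\sigma L)}(x_j)\,\frac{k(x,x_j)F(x_j)}{K'p(x_j)}.$$
They satisfy $|Y_j|\lesssim N\varepsilon_*^2/\log N$ and $\mathbb E|Y_j|\lesssim1$. Bernstein's inequality bounds the deviation by $C\varepsilon_*$. In both applications, the failure probability is below any prescribed power of $1/N$ if the constant is large.

Both $Z\hat F$ and $k(qF)$ have Lipschitz constant $O(\sigma^{-d-1})=O(N^2)$. A union bound over an $N^{-3}$-net completes the proof. ∎

### A.2 Geometry of zeros of finite order

**Lemma A.2.** *Under Assumption 3, fix a small $r_0>0$. Let $\ell(x)$ be the supremum of the radii $r\le r_0$ with $\sup_{B(x,r)}p\le2\inf_{B(x,r)}p$, and let $\ell(x)=0$ if there is none.*

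*(i) For $r\le r_0$, $\mu(B(x,r))\gtrsim r^{d+a}$. For all $r$, $\mu(B(x,2r))\lesssim\mu(B(x,r))$.*

*(ii) On $B(x,\ell(x))$, we have $p\gtrsim\ell(x)^a$ and $|\nabla\log p|\lesssim1/\ell(x)$.*

*(iii) For small $\lambda$ and all $r$, $\mathrm{Vol}(\{\ell<\lambda\}\cap B(x,r))\lesssim\lambda\log(1/\lambda)\,r^{d-1}$.*

*Proof.* By compactness, we may work in a small convex chart around a point $x_0$ where $p$ has order $b\in[0,a]$. There $|\nabla^bp|\gtrsim1$, so
$$S(x,r):=\sum_{j\le b}r^j|\nabla^jp(x)|\gtrsim r^b.$$
On $B(x,r)$, the Taylor polynomial of degree $b$ approximates $p$ to $O(r^{b+1})$, and its gradient approximates $\nabla p$ to $O(r^b)$. All norms on polynomials of degree at most $b$ are equivalent. Since $p\ge0$, for small $r$ we obtain
$$r^{-d}\mu(B(x,r))\asymp\sup_{B(x,r)}p\asymp S(x,r),\qquad \sup_{B(x,r)}|\nabla p|\lesssim S(x,r)/r.$$
This proves (i) and (ii).

If $\ell(x)<\lambda$, the oscillation of $p$ on $B(x,\lambda)$ is $\gtrsim S(x,\lambda)$. For small $\lambda$, Taylor's formula then forces $b\ge1$ and
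$$p(x)\lesssim\lambda^j|\nabla^jp(x)|\quad\text{for some }1\le j\le b.$$
Directions $v$ with $\partial_v^bp(x_0)\ne0$ are dense. Choose finitely many of them such that $\max_v|\partial_v^jp|\gtrsim|\nabla^jp|$ for all $j\le b$. Shrink the chart so that $|\partial_v^bp|\gtrsim1$ for each chosen $v$. Then, for one of these directions and some $i<b$, the function $\psi=\partial_v^ip$ satisfies
$$|\psi(x)|\le C\lambda|\partial_v\psi(x)|. \tag{15}$$

Restrict to a line in direction $v$. The sublevel set estimate [6] states that $|\psi^{(m)}|\ge c$ on an interval implies $|\{|\psi|\le s\}|\le C_m(s/c)^{1/m}$. Taking $m=b-i$ shows that $\{|\psi|\le\lambda^b\}$ has length $O(\lambda)$.

By Rolle's theorem, $\psi$ has at most $b$ intervals of monotonicity. The rest of the set (15) therefore has length at most
$$C\lambda\int_{\{|\psi|>\lambda^b\}}\frac{|\psi'|}{|\psi|}\lesssim\lambda\log(1/\lambda).$$
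Integrating over the parallel lines that meet $B(x,r)$, and summing over $v$ and $i$, proves (iii). ∎
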